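# Sensor-Independent Iteration Bounds for Two Simple Source Localization Algorithms, Sharp in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many iterations the multiplier method of Luke, Sabach, Teboulle and Zatlawey can need on the maximum likelihood source localization problem, when nothing is assumed about the number or positions of the sensors. We normalize the ranges to be at most one and fix a penalty $\rho>2$. The method starts within unit distance of the centroid of the sensors, with matching auxiliary variables, and progress is measured by an averaged criticality residual. In the plane, the worst-case number of iterations with residual above $\epsilon$ is of exact order $\epsilon^{-3/2}\log^{1/4}(1/\epsilon)$. For the standard fixed point scheme it is of exact order $\epsilon^{-3/2}$. Both lower bounds are attained with noise-free ranges and $O(\epsilon^{-6})$ sensors. In each fixed dimension $n\ge3$ we prove the upper bound $O(\epsilon^{-2+1/n})$ for both methods, and leave its sharpness open.

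**Keywords:** Nonsmooth nonconvex minimization, iteration complexity, method of multipliers, near-critical values, single source localization.

**AMS Subject Classification:** 90C26, 90C60, 49M37, 65K05.

## 1 Introduction

The single source localization problem asks for the position of an emitter, given its measured distances $d_j>0$ to $m$ sensors located at known points $a_j\in\mathbb R^n$. Under independent Gaussian errors of equal variance, the maximum likelihood estimate solves

$$\min_{x\in\mathbb R^n}\Big\{f(x):=\sum_{j=1}^m\big(\|x-a_j\|-d_j\big)^2\Big\}.\tag{LS}$$

This objective is nonconvex, and it has a kink at every sensor. Two simple schemes attack it directly. One is the standard fixed point method (SFP), studied by Beck, Teboulle and Chikishev [2]. The other is Algorithm 1 of Luke, Sabach, Teboulle and Zatlawey [12], a method of multipliers for a smooth constrained reformulation of (LS). The convergence of its iterates is proved in [12] through the Kurdyka-Łojasiewicz (KL) property, without a rate. See [9] for an extension of the reformulation to networks.

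In the experiments of [12], the running time of Algorithm 1 hardly changes with $m$, while projected gradients on the same reformulation slow down as sensors are added. This suggests the question studied here:

*Is there one iteration bound that holds for every sensor array, and what is its exact order?*

Existing theory offers two candidates for the number of iterations needed to bring a criticality residual below $\epsilon$. Sufficient decrease gives the order $\epsilon^{-2}$. This is the rate obtained in [17] for a related multiplier method on networks. It is also the exact worst case of the difference-of-convex algorithm [1, 7], of which SFP is an instance. On the other hand, the finite length of the trajectory, proved in [12], gives the order $\epsilon^{-1}$ on each fixed instance; compare [10] for the gradient method. There the constant depends on the instance in an unknown way.

We show that neither candidate is correct. With the normalization, starting points and residual of Section 2, the worst case over all arrays is as follows.

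| | $n=2$ | fixed $n\ge3$ |
|---|---|---|
| Algorithm 1 | $\Theta\big(\epsilon^{-3/2}\log^{1/4}(1/\epsilon)\big)$ | $O(\epsilon^{-2+1/n})$ |
| SFP | $\Theta(\epsilon^{-3/2})$ | $O(\epsilon^{-2+1/n})$ |

Although $f$ is not differentiable, it behaves on average like a function with $n+1$ derivatives, uniformly in the sensors. In the plane there is a converse. Every small function with slightly more than three bounded derivatives can be imitated locally by a noise-free instance of (LS). The logarithm is the price Algorithm 1 pays for gradually turning the direction vectors of nearby sensors, which SFP resets at once.

Several of our tools are borrowed. We use Yomdin's theorem on near-critical values of polynomials [15, 16], and we separate near and far sensors as in multipole methods [8]. Sard-type theorems under averaged smoothness appear in [5]. Our hard objective is modelled on Whitney's example [14], and the comparison of length with decrease comes from KL theory [3, 4]. Dimension-dependent rates for other algorithms, which require a Lipschitz gradient, are given in [6, 13].

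Section 2 sets up the algorithms and the residual. The upper bounds are proved in Section 3 (Theorem 3.1) and the lower bounds in Section 4 (Theorem 4.1). Section 5 compares the two schemes.

We write $\mathcal B$ for the closed unit ball, $P_{\mathcal B}$ and $N_{\mathcal B}$ for its projection and normal cone, and $B(x,\ell)$ for the closed ball with center $x$ and radius $\ell$. The centroid of the sensors is $\bar a$, and $\mu$ is their empirical probability measure. For $\mathbf z=(z_1,\dots,z_m)$ we put $\|\mathbf z\|_m^2:=\frac1m\sum_j\|z_j\|^2$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $n$ and the penalty $\rho$.

## 2 The Algorithms and the Criticality Residual

**Standing assumption.** We have $n\ge2$, $\rho>2$, and $0<d_j\le1$ for all $j$.

The last condition only fixes the unit of length, since both algorithms commute with dilations. Put $\phi:=f/(2m)$. Up to scaling and an additive constant, the reformulation in [12] minimizes

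$$G(x,\mathbf u):=\frac1m\sum_{j=1}^m\Big(\frac12\|x-a_j\|^2-d_j\langle u_j,x-a_j\rangle+\frac12d_j^2\Big),\qquad (x,\mathbf u)\in\mathbb R^n\times\mathcal B^m .$$

Let $\hat u_j(x):=(x-a_j)/\|x-a_j\|$, with $\hat u_j(a_j):=0$. Then $G(x,\mathbf u)\ge\phi(x)$, with equality when $u_j=\hat u_j(x)$ for all $j$. We write

$$\nabla\phi(x):=x-\frac1m\sum_j\big(a_j+d_j\hat u_j(x)\big),$$

which is the gradient away from the sensors.

With $e_j:=\operatorname{dist}(x-a_j,N_{\mathcal B}(u_j))$, define the residual $R$ by

$$R(x,\mathbf u)^2:=\Big\|x-\frac1m\sum_j(a_j+d_ju_j)\Big\|^2+E(x,\mathbf u)^2,\qquad E(x,\mathbf u)^2:=\frac1m\sum_je_j^2 .$$

This is the norm of the smallest subgradient of the constrained objective, when the vectors $d_ju_j$ are measured in $\|\cdot\|_m$. It vanishes exactly at the critical points considered in [12], and it is unchanged if every sensor is duplicated. All critical points have $x\in B(\bar a,1)$, so we start both methods in this ball.

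> **Algorithm 1** ([12], with a common penalty).
>
> **Initialization.** Take $x^0\in B(\bar a,1)$ and $\mathbf u^0\in\mathcal B^m$. Set $v_j^0=d_ju_j^0$ and $w_j^0=a_j-x^0$.
>
> **Main Loop.** For $k=0,1,\dots$ and $j=1,\dots,m$, compute
> $$x^{k+1}=\frac1m\sum_j(a_j+v_j^k),\qquad u_j^{k+1}=P_{\mathcal B}\Big(\frac{v_j^k-\rho^{-1}w_j^k}{d_j}\Big),$$
> $$v_j^{k+1}=d_ju_j^{k+1}+\rho^{-1}(x^{k+1}-a_j+w_j^k),\qquad w_j^{k+1}=w_j^k+\rho(d_ju_j^{k+1}-v_j^{k+1}).$$

> **SFP** ([2]). Take $x^0\in B(\bar a,1)$. For $k=0,1,\dots$, set $u_j^k=\hat u_j(x^k)$ and $x^{k+1}=x^k-\nabla\phi(x^k)$.

In both cases we write $R_k:=R(x^k,\mathbf u^k)$. For SFP we have $E=0$ and $R_k=\|\nabla\phi(x^k)\|$. Moreover, $x^{k+1}$ minimizes the quadratic $G(\cdot,\mathbf u^k)$, so

$$\phi(x^{k+1})\le\phi(x^k)-\tfrac12R_k^2.\tag{2.1}$$

### 2.1 Properties of the Residual and of the Iterates

We first relate $G$ to $\phi$. For $\ell>0$ let

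$$M(x,\ell):=\mu(B(x,\ell)),\qquad \Gamma(x,\ell):=\int\max\{\|x-a\|,\ell\}^{-2}\,d\mu(a).$$

**Proposition 2.1.** *Let $(x,\mathbf u)\in\mathbb R^n\times\mathcal B^m$, $\ell>0$ and $r_j:=\|x-a_j\|$. Then*

$$\frac1{2m}\sum_jd_jr_j\|u_j-\hat u_j(x)\|^2\le G(x,\mathbf u)-\phi(x)\le2\ell M(x,\ell)+\frac{2E^2}{\ell},\tag{2.2}$$

$$\|\nabla\phi(x)\|\le R+2M(x,\ell)+2E\sqrt{\Gamma(x,\ell)}.\tag{2.3}$$

*Proof.* We have $G-\phi=\frac1m\sum_jd_jr_j(1-\langle u_j,\hat u_j\rangle)$. For $r_j>0$ we have $\|u_j-\hat u_j\|^2\le2(1-\langle u_j,\hat u_j\rangle)$, which gives the left inequality in (2.2). We claim also that

$$1-\langle u_j,\hat u_j\rangle\le2e_j^2/r_j^2,\qquad \|u_j-\hat u_j\|\le2e_j/r_j.\tag{2.4}$$

If $\|u_j\|<1$ or $\langle u_j,\hat u_j\rangle\le0$, then $e_j=r_j$ and (2.4) is trivial. Otherwise $u_j$ and $\hat u_j$ are unit vectors at an angle $\alpha<\pi/2$, and $e_j=r_j\sin\alpha$. Then (2.4) follows from $1-\cos\alpha\le\sin^2\alpha$.

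Use (2.4) when $r_j>\ell$, and bound both left-hand sides by $2$ when $r_j\le\ell$. This gives the right inequality in (2.2). With the Cauchy-Schwarz inequality it also gives $\frac1m\sum_j\|u_j-\hat u_j\|\le2M+2E\sqrt\Gamma$, and hence (2.3). □

For Algorithm 1 put $z_j^k:=d_ju_j^k$ and $\Delta^k:=x^k-x^{k-1}$, with $\Delta^0:=0$. The updates give

$$w_j^k=a_j-x^k,\qquad v_j^k=z_j^k+\Delta^k/\rho\qquad(k\ge0).$$

Hence the augmented Lagrangian of [12], divided by $m$ and shifted by a constant, equals

$$\Lambda_k:=G(x^k,\mathbf u^k)+\frac1{2\rho}\|\Delta^k\|^2\ \ge\ \phi(x^k).$$

The first inequality of [12, Proposition 3.4] states that, for $k\ge1$,

$$\Lambda_{k-1}-\Lambda_k\ge\frac{\rho-2}{2\rho}\|\Delta^k\|^2+\frac\rho2\|\mathbf v^k-\mathbf v^{k-1}\|_m^2+\frac\rho2\|\mathbf z^k-\mathbf z^{k-1}\|_m^2.\tag{2.5}$$

We set $\sigma_k:=(\Lambda_{k-1}-\Lambda_k)^{1/2}$.

**Proposition 2.2.** *There is $\kappa\ge2$, depending only on $\rho$, such that for all $k\ge1$*

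$$\max\big\{\|\Delta^k\|,\ \|\Delta^{k+1}\|,\ \|\mathbf z^k-\mathbf z^{k-1}\|_m,\ R_k\big\}\le\kappa\sigma_k.\tag{2.6}$$

*Moreover, $\sum_{k\ge2}\sigma_k^2\le C$.*

*Proof.* The $x$-update and the projection step give

$$x^k-\frac1m\sum_j(a_j+z_j^k)=\frac{\Delta^k}{\rho}-\frac1m\sum_j(v_j^k-v_j^{k-1}),\qquad x^k-a_j-\rho(v_j^k-v_j^{k-1})\in N_{\mathcal B}(u_j^k).\tag{2.7}$$

Also $\|\Delta^{k+1}\|\le R_k+\|\Delta^k\|/\rho$. Thus (2.6) follows from (2.5).

Next, $\|x^{k+1}-\bar a\|\le1+\|\Delta^k\|/\rho$, so induction gives $\|x^k-\bar a\|\le\rho/(\rho-2)$. The function $\phi-\frac12\|\cdot-\bar a\|^2$ is $1$-Lipschitz, and therefore $\Lambda_k\ge\phi(x^k)\ge\phi(x^1)-C$. The vectors $v_j^k$ are bounded, so (2.7) gives $E(x^1,\mathbf u^1)\le C$. By (2.2) with $\ell=1$, we get $\Lambda_1\le\phi(x^1)+C$. Hence $\Lambda_1-\inf_k\Lambda_k\le C$. □

## 3 Upper Bounds

An iteration with a small residual can take place only at a near-critical value of $G$. We show that such values are scarce for every array. We need the following result of Yomdin [15]; see also [16].

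**Lemma 3.1.** *For all $n$ and $p$ there is a number $K(n,p)$ with the following property. If $P$ is a polynomial of degree at most $p$ on $\mathbb R^n$, $B$ is a ball of radius $\delta$, and $\gamma>0$, then $P(\{x\in B:\|\nabla P(x)\|\le\gamma\})$ is covered by $K(n,p)$ intervals of length $\gamma\delta$.*

Let $V(\epsilon):=\{G(x,\mathbf u):R(x,\mathbf u)\le\epsilon\}$, and let $V_0(\epsilon)$ be the subset obtained by also requiring $E(x,\mathbf u)=0$. Put

$$\omega(\epsilon):=\epsilon^{1/2}\log^{1/4}(2/\epsilon)\quad(n=2),\qquad \omega(\epsilon):=\epsilon^{1/n}\quad(n\ge3).$$

**Proposition 3.1.** *For $0<\epsilon\le1$, the $\epsilon^2$-neighborhood of $V(\epsilon)$ has Lebesgue measure at most $C\omega(\epsilon)$. That of $V_0(\epsilon)$ has measure at most $C\epsilon^{1/n}$.*

*Proof.* If $R\le1$, then $x\in B(\bar a,2)$. Given $\delta\in(0,1]$, cover this ball by at most $C\delta^{-n}$ balls $B(y,\delta)$, whose centers lie on a cubic grid of mesh $\delta/\sqrt n$. For each center put

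$$W_y:=\int\Big(\frac{\delta}{\max\{\|y-a\|,\delta\}}\Big)^{n+1}d\mu(a),\qquad\Gamma_y:=\Gamma(y,\delta).$$

For $\ell\ge\delta$, at most $C(\ell/\delta)^n$ centers lie within distance $\ell$ of any given point $a$. Summing over dyadic values of $\ell$ and then integrating in $a$, we obtain

$$\sum_yW_y\le C,\qquad\sum_y\Gamma_y\le C\delta^{-n}\theta_n,\tag{3.1}$$

where $\theta_2:=\log(2/\delta)$ and $\theta_n:=1$ for $n\ge3$.

Fix $y$. The only nonpolynomial terms of $\phi$ are $-d_j\|x-a_j\|/m$. In each of them, replace $\|x-a_j\|$ by its Taylor polynomial of degree $n+1$ at $y$ if $\|y-a_j\|>2\delta$, and by the constant $\|y-a_j\|$ otherwise. Call the resulting polynomial $P_y$. In the first case, the derivatives of order $n+2$ of $\|\cdot-a_j\|$ are $O(\|y-a_j\|^{-n-1})$ on $B(y,\delta)$. Therefore, on this ball,

$$|\phi-P_y|\le C\delta W_y,\qquad\|\nabla\phi-\nabla P_y\|\le CW_y .$$

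For $x\in B(y,\delta)$ we also have $M(x,\delta)\le CW_y$ and $\Gamma(x,\delta)\le4\Gamma_y$. If $R(x,\mathbf u)\le\epsilon$, then Proposition 2.1 with $\ell=\delta$ yields

$$\|\nabla P_y(x)\|\le C\big(\epsilon+W_y+\epsilon\sqrt{\Gamma_y}\big),\qquad|G(x,\mathbf u)-P_y(x)|\le C\delta W_y+2\epsilon^2/\delta .$$

By Lemma 3.1, the $\epsilon^2$-neighborhood of these values of $G$ has measure at most

$$C\delta\big(\epsilon+W_y+\epsilon\sqrt{\Gamma_y}\big)+C\epsilon^2/\delta .$$

Summing over $y$, and using (3.1) and the Cauchy-Schwarz inequality, gives the bound

$$C\big(\delta+\epsilon\delta^{1-n}\sqrt{\theta_n}+\epsilon^2\delta^{-n-1}\big).$$

The choice $\delta=\omega(\epsilon)$ proves the first claim. When $E=0$ the terms with $\Gamma_y$ are absent, so we may replace $\theta_n$ by $1$ and take $\delta=\epsilon^{1/n}$. □

**Theorem 3.1** (upper bounds). *Under the standing assumption, let $0<\epsilon\le1/2$. For all sensors and all starting points allowed in Section 2, the number of indices $k\ge1$ with $R_k>\epsilon$ is at most*

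1. *$C\epsilon^{-3/2}\log^{1/4}(1/\epsilon)$ for Algorithm 1, if $n=2$;*
2. *$C\epsilon^{-2+1/n}$ for Algorithm 1, if $n\ge3$;*
3. *$C\epsilon^{-2+1/n}$ for SFP, for every $n\ge2$.*

*Proof.* Consider Algorithm 1. By (2.6), it suffices to count the indices with $\kappa\sigma_k>\epsilon$. By Proposition 2.2, at most $C$ indices have $\kappa\sigma_k>1$.

Let $\alpha\le1$ and suppose that $\alpha/2<\kappa\sigma_k\le\alpha$. Then $G(x^k,\mathbf u^k)\in V(\alpha)$, and

$$G(x^k,\mathbf u^k)\le\Lambda_k\le\Lambda_{k-1}\le G(x^k,\mathbf u^k)+\kappa^2\sigma_k^2 .$$

So the interval $(\Lambda_k,\Lambda_{k-1})$ lies in the $\alpha^2$-neighborhood of $V(\alpha)$. These intervals are disjoint, and each is longer than $\alpha^2/(4\kappa^2)$. By Proposition 3.1 there are at most $C\omega(\alpha)/\alpha^2$ of them. Summing over $\alpha=2^{-i}>\epsilon$ proves 1 and 2.

The iterates of SFP stay in $B(\bar a,1)$, where the oscillation of $\phi$ is at most $3$. By (2.1), at most six indices have $R_k>1$. For $\alpha/2<R_k\le\alpha\le1$, the intervals $(\phi(x^k)-R_k^2/2,\phi(x^k))$ are disjoint and lie in the $\alpha^2$-neighborhood of $V_0(\alpha)$. The same count proves 3. □

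## 4 Lower Bounds in the Plane

Throughout this section $n=2$. We construct a function with a long, narrow, gently sloping valley. We then realize it by sensors with exact ranges, and show that both algorithms must follow the valley.

We use two standard formulas [11]:

$$(-\Delta)^{1/2}g(y)=\frac1{4\pi}\int\frac{2g(y)-g(y+z)-g(y-z)}{\|z\|^3}\,dz,\qquad(-\Delta)^{-1/2}g(y)=\frac1{2\pi}\int\frac{g(z)}{\|y-z\|}\,dz .$$

Here $\Delta$ without a superscript is the Laplacian. Apply the first formula to $-\Delta g$ and split the integral at $\|z\|=\ell$. For $g\in C_c^4$ and every $\ell>0$ this gives

$$\|(-\Delta)^{3/2}g\|_\infty\le C\big(\ell^{-1}\|D^2g\|_\infty+\ell\,\|D^4g\|_\infty\big).\tag{4.1}$$

### 4.1 A Long Valley

**Proposition 4.1.** *There are absolute constants $\eta\in(0,1/4)$ and $C_0$ with the following property. For every large $N=2^q$ there are $L\ge N^2/2$, an open set $U\subset B(0,C_0N)$, and smooth coordinates $(s,t):U\to(-1,L+1)\times(-2\eta,2\eta)$ such that:*

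1. *$\nabla s\perp\nabla t$, $\|\nabla t\|=1$ and $1/2\le\|\nabla s\|\le2$, and the derivatives of $s,t$ of orders one to four are bounded by $C_0$.*
2. *For every $\tau\in(0,1]$ there is a smooth function $H$, supported in $B(0,C_0N)$, with $|H|\le C_0N^3$ and $|(-\Delta)^{3/2}H|\le C_0$, such that*
$$H=t^2-\tau s\quad\text{on the tube }\ \mathcal T:=\{0\le s\le L,\ |t|\le\eta\}.$$

*Proof.* **Step 1: a Hilbert curve with growing gaps.** Put $g_i:=\lceil(7/4)^i\rceil$, $l_0:=0$ and $l_{i+1}:=2l_i+g_i$. We define simple lattice paths $\Pi_i\subset[0,l_i]^2$ from $(0,0)$ to $(l_i,0)$, beginning with the single point $\Pi_0$.

To form $\Pi_{i+1}$, place four copies of $\Pi_i$ in the corner squares of $[0,l_{i+1}]^2$, in the order lower left, upper left, upper right, lower right. Reflect the first copy in the diagonal of its square and the last in the antidiagonal. Join consecutive copies by axis-parallel links of length $g_i$. Then $l_q\le8N$. The lengths of the paths obey $L_{i+1}=4L_i+3g_i$, so $4^i-1\le L_i\le C4^i$.

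We claim that the arc of $\Pi_q$ between two of its points $y,y'$ has length at most

$$C(1+\|y-y'\|)^{5/2}.\tag{4.2}$$

Fix $i\le q$. The copies of $\Pi_i$ in $\Pi_q$ occupy the squares $I\times J$, where $I$ and $J$ range over one family of intervals separated by gaps of length at least $g_i$. Each link between consecutive copies crosses exactly one gap.

Suppose that $\|y-y'\|_\infty<g_i$. Then each of the two coordinate projections of the segment $[y,y']$ meets at most one interval of the family. If the projections meet $I$ and $J$, then each of $y,y'$ lies either in $I\times J$, or on a link attached to this square and within $g_i$ of it. If one projection meets no interval, then $y$ and $y'$ lie on the same link. In both cases the arc has length at most $L_i+2g_i\le C4^i$.

Take the least such $i$, or use the bound $L_q$ if there is none. Since $(7/4)^{5/2}>4$, we obtain (4.2).

**Step 2: the tube.** Center $\Pi_q$ at the origin and round all its corners in the same way, within distance $1/4$ of each corner. We get a smooth curve, which we parametrize by arc length $s\in[-1,L+1]$. For large $q$ we have $L\ge N^2/2$. Only finitely many local shapes occur. Hence the curve has a tubular neighborhood $U$ of absolute half-width $2\eta$, on which $s$ and the signed distance $t$ satisfy assertion 1. By (4.2),

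$$|s(y)-s(y')|\le C(1+\|y-y'\|)^{5/2}\qquad(y,y'\in U).\tag{4.3}$$

**Step 3: extension of $s$.** Fix $\chi\in C_c^\infty(\mathbb R^2)$ whose integer translates sum to one, and put $\chi_{i,b}(y):=\chi(2^{-i}y-b)$ for $b\in\mathbb Z^2$. Choose $y_{i,b}\in U$ with $\|y_{i,b}-2^ib\|\le\operatorname{dist}(2^ib,U)+1$. Define

$$S_i:=\sum_bs(y_{i,b})\chi_{i,b}\quad(0\le i\le q),\qquad S_{q+1}:=0 .$$

Let $\psi_i$ be the sum of those $\chi_{i,b}$ whose supports meet $U$, so that $\psi_i=1$ on $U$. Let $\psi\in C_c^\infty(U)$ equal one near $\mathcal T$ and have absolutely bounded derivatives up to order four. Set

$$S:=\psi\,(s-S_0)+\sum_{i=0}^q\psi_i\,(S_i-S_{i+1}).$$

On $\mathcal T$ the sum telescopes, and $S=s$.

Near a point of $\operatorname{supp}\psi_i$, all the points $y_{i,b}$ and $y_{i+1,b}$ that enter $S_i-S_{i+1}$ lie within $C2^i$ of one another. By (4.3), their $s$-values differ by at most $C2^{5i/2}$. For $i=q$, the values themselves are at most $CN^2$. So the derivatives of order $p\le4$ of the $i$-th summand are at most $C2^{(5/2-p)i}$. By (4.1) with $\ell=2^i$, this summand contributes at most $C2^{-i/2}$ to $(-\Delta)^{3/2}S$, and these bounds are summable. The terms $\psi(s-S_0)$ and $\psi t^2$ have bounded $C^4$ norms. Thus $H:=\psi t^2-\tau S$ satisfies assertion 2. □

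### 4.2 Placing the Sensors

The source will be $\xi:=(1/2,1/2)$. Most of the sensors will sit near $(1/2,0)$ and $(0,1/2)$, and the origin is the mirror image of $\xi$ in the line through these two points. A small cloud of further sensors around the origin then lets us shape the objective freely.

**Proposition 4.2.** *There are absolute constants $r,\theta\in(0,1/8)$ with the following property. Let $h\in C_c^\infty(B(0,r))$ satisfy $|h|\le\theta$ and $|(-\Delta)^{3/2}h|\le\theta$. Then there are a probability measure $\mu_*$ and a number $Z\in[2,3]$ such that:*

1. *$\|a\|\le1/2$ and $1/2\le\|\xi-a\|\le3/4$ on the support of $\mu_*$.*
2. *On $B(0,4r)$, the measure $\mu_*$ has a density between two positive absolute constants.*
3. *On $B(0,r)$,*
$$\frac12\int\big(\|x-a\|-\|\xi-a\|\big)^2d\mu_*(a)=\frac{h(x)}Z+\mathrm{const}.$$

*Proof.* We work in a picture magnified by a factor $2A$, where $A\ge10$ is an absolute constant to be chosen. Undoing the magnification changes $r$ and $\theta$ only by absolute factors. Thus let $\xi=(A,A)$, $b_1=(A,0)$ and $b_2=(0,A)$, and put $k(x,a):=\frac12(\|x-a\|-\|\xi-a\|)^2$.

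We look for $\mu_*$ proportional to $\delta_{b_1}+\delta_{b_2}+p(a)\|\xi-a\|^{-1}da$, where the first two terms are unit point masses and $p$ is a density on $D:=B(0,\pi/4)$. Up to the normalizing factor and an additive constant, the integral in assertion 3 equals

$$k(x,b_1)+k(x,b_2)+\mathcal Ip(x)+\mathcal Qp(x),\tag{4.4}$$

where

$$\mathcal Ip(x):=-\int\|x-a\|\,p(a)\,da,\qquad\mathcal Qp(x):=\int\frac{\|x-a\|^2}{2\|\xi-a\|}\,p(a)\,da .$$

**Step 1: a nearly flat objective.** Let

$$p_0(a):=\frac{2}{\pi^2}\Big(\frac{\pi^2}{16}-\|a\|^2\Big)^{-1/2}\qquad(a\in\operatorname{int}D).$$

This is a probability density, and $p_0>1/4$. Its integral along every chord of $D$ equals $2/\pi$. In polar coordinates centered at $x\in\operatorname{int}D$, this gives $\int p_0(a)\|x-a\|^{-1}da=2$. Since $\Delta\|x\|=\|x\|^{-1}$ and $\mathcal Ip_0$ is radial, it follows that $\mathcal Ip_0=-\frac12\|x\|^2+\mathrm{const}$ on $D$.

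Also $k(x,b_1)+k(x,b_2)=\frac12\|x\|^2+O(1/A)$ in $C^4(D)$. So for $p=p_0+\zeta$, the function (4.4) equals

$$\mathrm{const}+\mathcal I\zeta+\mathcal Q\zeta+h_A,\qquad\|h_A\|_{C^4(D)}\le C/A,$$

where $h_A$ does not depend on $\zeta$.

**Step 2: the perturbation.** For $g\in C_c^4$ put $\mathcal Kg:=\frac1{2\pi}(-\Delta)^{3/2}g$. Integration by parts gives

$$\mathcal I\mathcal Kg(x)=\frac1{2\pi}\int\frac{(-\Delta)^{1/2}g(a)}{\|x-a\|}\,da=g(x).$$

Let $g$ be supported in $B':=B(0,2r)$, with $r<1/8$. For $a\notin D$, the value $\mathcal Kg(a)$ is a constant multiple of $\int g(z)\|a-z\|^{-5}dz$, so $|\mathcal Kg(a)|\le Cr^2\|g\|_\infty\|a\|^{-5}$. Consequently $(\mathcal I+\mathcal Q)(1_D\mathcal Kg)=g+Tg$, where $Tg:=\mathcal Q(1_D\mathcal Kg)-\mathcal I(1_{D^c}\mathcal Kg)$ satisfies

$$\|Tg\|_{C^4(B')}\le Cr^2\|g\|_\infty+\frac CA\|\mathcal Kg\|_\infty .\tag{4.5}$$

Fix a smooth cutoff $0\le\chi\le1$ that is supported in the interior of $B'$ and equals one on $B(0,r)$. We take $\zeta:=1_D\mathcal K(h+\chi\psi)$, with $\psi\in C^4(B')$. Then (4.4) equals $h+\mathrm{const}$ on $B(0,r)$, provided that

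$$\psi+T(\chi\psi)=-Th-h_A .$$

By (4.1) and (4.5), the map $\psi\mapsto T(\chi\psi)$ has norm at most $Cr^2+C(r)/A$ on $C^4(B')$. Choose $r$ small and then $A$ large, so that this norm is at most $1/2$. The equation then has a solution with $\|\psi\|_{C^4}\le C(\theta+1/A)$. Hence $|\zeta|\le C(r)(\theta+1/A)$, which is at most $1/8$ for $A$ large and $\theta$ small.

Thus $p\ge1/8$ on $D$, $p\le1$ on $B(0,1/2)$, and $\int p\le2$. The normalizing factor $Z$ lies in $[2,3]$, and all three assertions follow. □

We now define the hard instances. Given $\tau\in(0,1]$ and a large $N=2^q$, put

$$\delta:=\frac r{2C_0N},\qquad\lambda:=\log(1/\delta),\qquad h(x):=\theta'\delta^3H(x/\delta).$$

For a small absolute constant $\theta'\le1$, Proposition 4.2 applies to $h$ and gives $\mu_*$ and $Z$.

Divide the plane into square cells of side $\delta^4$, and let $m:=\lceil\delta^{-12}\rceil$. Choose $m$ distinct sensors so that the number in each cell $Q$ differs from $m\mu_*(Q)$ by less than one. Give them the exact ranges $d_j:=\|\xi-a_j\|\in[1/4,1]$. Note that $B(0,r)\subset B(\bar a,1)$.

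Each cell in $B(0,3r)$ has $\mu$-measure comparable to its area. Hence, for $x\in B(0,r)$ and $\delta^4\le\ell\le r$,

$$M(x,\ell)\le C\ell^2,\qquad\Gamma(x,\ell)\le C\log(1/\ell).\tag{4.6}$$

Similarly, if $x\in B(0,r)$ and $\eta\delta/4\le\|x-x'\|\le\delta$, then

$$\frac1m\sum_{j:\ \|x-a_j\|\ge\sqrt\delta}\|\hat u_j(x)-\hat u_j(x')\|^2\ge c\,\delta^2\lambda.\tag{4.7}$$

Indeed, suppose that $\|x-a_j\|\ge\sqrt\delta$ and that $x-a_j$ makes an angle between $\pi/4$ and $3\pi/4$ with $x'-x$. Then $\|\hat u_j(x)-\hat u_j(x')\|\ge c\delta/\|x-a_j\|$. So each dyadic annulus around $x$ with radius between $\sqrt\delta$ and $r$ contributes at least $c\delta^2$, and there are at least $c\lambda$ such annuli.

Finally, $\nabla\phi(x)$ is the $\mu$-integral of the bounded function $a\mapsto x-a-\|\xi-a\|(x-a)/\|x-a\|$, whose $\mu_*$-integral is $\nabla h(x)/Z$. On the cell containing $a$, this function oscillates by at most $C\delta^4/\max\{\|x-a\|,\delta^4\}$, and this bound has $\mu_*$-integral $O(\delta^4)$. Rounding the cell masses adds an error $O(\delta^{-8}/m)=O(\delta^4)$. Therefore $\nabla\phi=\nabla h/Z+O(\delta^4)$ on $B(0,r)$.

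Put $\vartheta:=\theta'/Z$ and $\mathcal E:=\vartheta\delta^3$. We call $\delta\mathcal T$ *the valley*. At a point $x$ of the valley, we evaluate $s,t,\nabla s,\nabla t$ at $x/\delta$. For some constant $\phi_0$, we have shown that in the valley

$$\phi=\phi_0+\mathcal E\big(t^2-\tau s+O(\delta)\big),\qquad\nabla\phi=\vartheta\delta^2\big(2t\nabla t-\tau\nabla s+O(\delta^2)\big).\tag{4.8}$$

The constants in (4.6)–(4.8) do not depend on $\tau$.

### 4.3 The Iterates in the Valley

Start at the point $x^0$ of the valley with $s=L/2$ and $t=0$, and take $u_j^0=\hat u_j(x^0)$. For Algorithm 1, as long as $x^k$ is in the valley, we follow the height of the Lagrangian above the valley floor:

$$X_k:=\frac{\Lambda_k-\phi_0}{\mathcal E}+\tau s(x^k)=t(x^k)^2+\frac{\Lambda_k-\phi(x^k)}{\mathcal E}+O(\delta).\tag{4.9}$$

Thus $X_0=O(\delta)$ and $X_k\ge t(x^k)^2-O(\delta)$. Put $b:=\eta^2/8$.

**Lemma 4.1.** *There is $c_1\in(0,1]$, depending only on $\rho$, such that the following hold for each fixed $\tau$ and all sufficiently small $\delta$. Let $x^k$ and $x^{k'}$ be iterates of Algorithm 1 that lie in the valley.*

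1. *$R_k\ge c_1\tau\delta^2/\sqrt\lambda$.*
2. *If $k\ge1$ and $X_k\ge b/2$, then $\sigma_k\ge c_1\delta^2/\sqrt\lambda$.*
3. *If $k<k'$, $X_k\le1$, $X_{k'}\le1$ and $\eta\delta/4\le\|x^{k'}-x^k\|\le\delta$, then $\sum_{k<i\le k'}\sigma_i\ge c_1\delta\sqrt\lambda$.*

*Proof.* Apply Proposition 2.1 with $\ell=\delta/\sqrt\lambda$. By (4.6), (4.8) and the orthogonality of $\nabla s$ and $\nabla t$,

$$\max\{2|t(x^k)|,\tau/2\}\le\frac{C\sqrt\lambda\,R_k}{\delta^2}+\frac C\lambda,\qquad G(x^k,\mathbf u^k)-\phi(x^k)\le\frac{C\delta^3}{\lambda^{3/2}}+\frac{2\sqrt\lambda\,R_k^2}{\delta}.\tag{4.10}$$

The first inequality proves 1.

Suppose that $\sigma_k<c_1\delta^2/\sqrt\lambda$. Then (2.6) and (4.10) give $|t(x^k)|\le Cc_1+C/\lambda$ and $\Lambda_k-\phi(x^k)\le C\delta^3/\sqrt\lambda$. By (4.9), we get $X_k<b/2$ once $c_1$ and $\delta$ are small. This proves 2.

For 3, let $J:=\{j:\|x^k-a_j\|\ge\sqrt\delta\}$. For $i\in\{k,k'\}$, relation (4.9) gives $G(x^i,\mathbf u^i)-\phi(x^i)\le2\mathcal E$. Also $\|x^i-a_j\|\ge\sqrt\delta/2$ for $j\in J$. Since $d_j\ge1/4$, the left inequality in (2.2) yields

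$$\frac1m\sum_{j\in J}\|u_j^i-\hat u_j(x^i)\|^2\le C\delta^{5/2}.$$

Combining this with (4.7) and the triangle inequality, we get

$$\|\mathbf z^{k'}-\mathbf z^k\|_m\ge c\delta\sqrt\lambda-C\delta^{5/4}.$$

By (2.6), the left side is at most $\kappa\sum_{k<i\le k'}\sigma_i$, and 3 follows. □

The slope of the floor can now be fixed. We take $\tau:=\min\{b/2,c_1^2\}$, so that $\tau\mathcal E\le c_1^2\delta^3$.

**Proposition 4.3.** *For all sufficiently small $\delta$, the iterates of Algorithm 1 stay in the valley for $k\le c\lambda\delta^{-3}$. The iterates of SFP stay there for $k\le c\delta^{-3}$.*

*Proof.* We begin with SFP. While $x^k$ is in the valley, with $1\le s\le L-1$ and $|t|\le\eta/2$, formula (4.8) and Taylor's theorem give

$$t(x^{k+1})=(1-2\vartheta\delta)\,t(x^k)+O(\delta^2),\qquad|s(x^{k+1})-s(x^k)|\le C\delta .$$

Hence $t(x^k)=O(\delta)$, and the iterates need at least $cL/\delta\ge c\delta^{-3}$ steps to come near an end of the valley.

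For Algorithm 1, call an index $k$ *good* if $x^k$ is in the valley and

$$1\le s(x^k)\le L-1,\qquad X_k\le b,\qquad\|\Delta^{k+1}\|\le\eta\delta/4 .$$

The index $0$ is good, because $\Delta^1=-\nabla\phi(x^0)=O(\delta^2)$.

Let $k$ be good. By (4.9) we have $|t(x^k)|\le\eta/2$. Hence the disk $D_k:=B(x^k,\eta\delta/2)$ lies in the valley, and $|s-s(x^k)|\le\eta$ on it. Let $k'$ be the first index after $k$ with $\|x^{k'}-x^k\|\ge\eta\delta/4$, or $k'=\infty$ if there is none. We call the passage from $k$ to $k'$ a *stage*.

*No jump occurs during a stage.* We show by induction that, for $k<i\le k'$,

$$x^i\in D_k,\qquad\Lambda_k-\Lambda_i\le\mathcal E,\qquad\|\Delta^{i+1}\|\le\eta\delta/4.\tag{4.11}$$

The first assertion follows from $\|x^{i-1}-x^k\|<\eta\delta/4$ and the bound on $\Delta^i$. We may then write

$$X_i=X_k-\frac{\Lambda_k-\Lambda_i}{\mathcal E}+\tau\big(s(x^i)-s(x^k)\big).\tag{4.12}$$

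Since $X_i\ge-O(\delta)$, this gives $\Lambda_k-\Lambda_i\le(b+\tau+O(\delta))\mathcal E\le\mathcal E$. In particular $\sigma_i^2\le\delta^3$, and (2.6) gives $\|\Delta^{i+1}\|\le\kappa\delta^{3/2}\le\eta\delta/4$. This proves (4.11).

*A stage is long.* By Lemma 4.1(1) and (2.6), the numbers $\sigma_i$ are bounded away from zero during the stage. So (4.11) forces $k'<\infty$. By (4.12) we have $X_{k'}\le b+\tau\le1$. Lemma 4.1(3) and the Cauchy-Schwarz inequality now give

$$c_1^2\delta^2\lambda\le\Big(\sum_{k<i\le k'}\sigma_i\Big)^2\le(k'-k)\,\mathcal E .$$

Therefore $k'-k\ge c_1^2\lambda/\delta$.

*The height stays at most $b$.* Suppose first that $X_i<b/2$ for some $k<i\le k'$. Since $\Lambda$ is nonincreasing, $X_{k'}\le X_i+2\eta\tau\le b$. In the remaining case, parts 2 and 3 of Lemma 4.1 give

$$\Lambda_k-\Lambda_{k'}=\sum_{k<i\le k'}\sigma_i^2\ge\frac{c_1\delta^2}{\sqrt\lambda}\cdot c_1\delta\sqrt\lambda\ge\tau\mathcal E .$$

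Then (4.12) gives $X_{k'}\le X_k\le b$.

Thus $k'$ is good unless $s(x^{k'})\notin[1,L-1]$. The coordinate $s$ starts at $L/2$ and changes by less than one per stage. Hence there are at least $L/2-1\ge c\delta^{-2}$ stages, each lasting at least $c_1^2\lambda/\delta$ iterations. □

**Theorem 4.1** (lower bounds). *Let $n=2$ and $\rho>2$. For every sufficiently small $\epsilon>0$, and for each of the two methods, there are an instance with $m\le C\epsilon^{-6}$ distinct sensors and exact ranges $d_j=\|\xi-a_j\|\in[1/4,1]$, and a starting point as in Section 2, such that*

1. *for Algorithm 1, $R_k>\epsilon$ for all $k\le c\,\epsilon^{-3/2}\log^{1/4}(1/\epsilon)$;*
2. *for SFP, $R_k>\epsilon$ for all $k\le c\,\epsilon^{-3/2}$.*

*Hence the planar bounds of Theorem 3.1 are sharp up to constant factors.*

*Proof.* For Algorithm 1, take the largest $N=2^q$ with $c_1\tau\delta^2/\sqrt\lambda>\epsilon$. Then $\delta$ is comparable to $\epsilon^{1/2}\log^{1/4}(1/\epsilon)$, and $\lambda$ is comparable to $\log(1/\epsilon)$. By Proposition 4.3 and Lemma 4.1(1), we have $R_k>\epsilon$ for $k\le c\lambda\delta^{-3}$. This proves 1.

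For SFP, (4.8) gives $R_k=\|\nabla\phi(x^k)\|\ge c\delta^2$ in the valley. Taking the largest $N$ with $c\delta^2>\epsilon$ proves 2. In both cases $m=\lceil\delta^{-12}\rceil\le C\epsilon^{-6}$. □

## 5 Comparison of the Two Schemes

The experiments in [12] stop when $\nabla f$ is small, and the same instances apply to this test. In the valley we have $\|\nabla f\|/(2m)\ge c\delta^2$. So by Proposition 4.3, Algorithm 1 can need $c\,\epsilon^{-3/2}\log(1/\epsilon)$ iterations to reach $\|\nabla f(x^k)\|\le2m\epsilon$ in the plane. By Theorem 3.1, SFP never needs more than $C\epsilon^{-3/2}$. Under either test, the worst case of SFP is therefore the better one. This says nothing about typical arrays, since our instances and starting points are designed for the given $\epsilon$.

The proof also shows that the finite length established in [12] has no bound that is uniform in the sensors. The trajectory in Proposition 4.3 passes through at least $c\delta^{-2}$ stages, so its length is at least $c/\delta$. Yet the ranges are exact, and the sensors and the source lie in the unit disk.

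We have not determined the exact order for $n\ge3$. Embedding the planar instances shows that the lower bounds of Theorem 4.1 hold in every dimension, so in $\mathbb R^3$ the exponent lies between $3/2$ and $5/3$. The construction of Section 4.2 does not extend to $\mathbb R^3$. There the bi-Laplacian of $\phi$ is the positive measure $\frac{8\pi}m\sum_jd_j\delta_{a_j}$, so the objective cannot be flat on a region filled with sensors.

## References

[1] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). *J. Optim. Theory Appl.*, 202:475–496, 2024.

[2] A. Beck, M. Teboulle, and Z. Chikishev. Iterative minimization schemes for solving the single source localization problem. *SIAM J. Optim.*, 19(3):1397–1416, 2008.

[3] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*, 362(6):3319–3363, 2010.

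[4] J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.

[5] J. Bourgain, M. V. Korobkov, and J. Kristensen. On the Morse–Sard property and level sets of $W^{n,1}$ Sobolev functions on $\mathbb R^n$. *J. Reine Angew. Math.*, 700:93–112, 2015.

[6] S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968, 2020.

[7] S. Gratton and Ph. L. Toint. Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.

[8] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73:325–348, 1987.

[9] E. Gur, S. Sabach, and S. Shtern. Alternating minimization based first-order method for the wireless sensor network localization problem. arXiv:2010.06959, 2020.

[10] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534, 2023.

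[11] N. S. Landkof. *Foundations of Modern Potential Theory*. Springer-Verlag, 1972.

[12] D. R. Luke, S. Sabach, M. Teboulle, and K. Zatlawey. A simple globally convergent algorithm for the nonsmooth nonconvex single source localization problem. *J. Global Optim.*, 69:889–909, 2017.

[13] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3(1):60–80, 1993.

[14] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.

[15] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264:495–515, 1983.

[16] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*, volume 1834 of *Lecture Notes in Math.* Springer-Verlag, 2004.

[17] M. Zhang, Z. Wang, F. Yin, and X. Shen. Distributed scaled proximal ADMM algorithms for cooperative localization in WSNs. arXiv:2208.12005, 2022.
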